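\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Classification of Viscosity Solutions in the PDE Approach to Time-Inconsistent Brownian Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the degenerate Hamilton-Jacobi-Bellman equation which Miller associated with stopping problems that depend non-linearly on the expected stopping time. For Brownian motion in $\R^d$ we determine all of its continuous viscosity solutions, with no growth condition on the solution. The payoff $f$ is any continuous function if $d=1$. If $d\geq2$ we also assume $f(x)\geq-\omega(|x|)$, where $\omega$ is non-decreasing and $\int^\infty r/\omega(r)\,dr=\infty$, and we show that this integral test is sharp. The solutions correspond one-to-one to certain pairs, each consisting of a number and a measure which lies over a polar set. In one dimension the measure vanishes and only the number remains. We deduce exactly which asymptotic slopes in the time variable can occur, and that a slope determines the solution if and only if it is constant. The value function, when finite, is the solution with the smallest slope. This corrects and extends Miller's uniqueness theorem.
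\end{abstract}

\section{Introduction}\label{Section:Introduction}

Dynamic programming does not apply directly to a stopping problem whose reward is non-linear in the expected stopping time. Following Pedersen and Peskir \cite{PedersenPeskir}, one can first fix the value $y$ of this expectation and optimize over $y$ afterwards. Miller \cite{Miller}, and independently Ankirchner, Klein and Kruse \cite{AKK}, made $y$ a controlled state variable. For Brownian motion and a payoff $f$, this leads to the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{Eqn:HJB}
\left\{\begin{array}{rl}
u_y-\sup\limits_{\alpha\in\R^d}\left[\half\Delta_xu+\alpha\cdot\nabla_xu_y+\half|\alpha|^2u_{yy}\right]=0&\text{in }\R^d\times(0,\infty)\\
u=f&\text{on }\R^d\times\{y=0\}.
\end{array}\right.
\end{equation}
To use this equation, one must be able to recognize the constrained value function among its solutions. Theorem 4 of \cite{Miller} treats $d=1$ and payoffs which are bounded above and satisfy $|f(x)+\beta x^2|\leq\gamma(1+|x|)$. It asserts that the value function is the only viscosity solution $u$ for which $u-f$ grows linearly.

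In this paper we describe the whole set of continuous viscosity solutions of \eqref{Eqn:HJB}, in every dimension and with no restriction on their growth. The payoff is continuous. For $d=1$ nothing else is assumed. For $d\geq2$ we assume
\begin{equation}\label{Eqn:Test}
f(x)\geq-\omega(|x|),\qquad\omega:[0,\infty)\to[1,\infty)\text{ non-decreasing},\qquad\int_1^\infty\frac{r\,dr}{\omega(r)}=\infty.
\end{equation}
We show that each solution is given by a formula involving a number $c$ and a measure $m$, both uniquely determined, and we characterize the pairs $(c,m)$ which occur. The number $c$ is a price at which unused time can be sold. The measure $m$ can be thought of as offering better prices on a polar set. Brownian motion never reaches such a set, yet the equation does not exclude these solutions, and some of them are smooth. The classification fails for some payoff $f\geq-\omega(|\cdot|)$ as soon as $d\geq2$ and the integral in \eqref{Eqn:Test} converges.

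Our description shows that the theorem of \cite{Miller} needs a correction. The Hamiltonian in \eqref{Eqn:HJB} is discontinuous, as pointed out in \cite{AKK,BayraktarYao2017}. If the subsolution inequality is imposed literally, as in \cite{Miller}, the value function need not be a solution. If it is imposed with the usual semi-continuous envelope, linear growth does not give uniqueness (Remark~\ref{Rem:Miller}). We work with the second notion. It is the weaker one, so our list also contains every continuous solution in the first sense.

Earlier work on \eqref{Eqn:HJB} concentrates on the value function. A verification theorem for classical solutions is proved in \cite{AKK}. Bayraktar and Yao prove dynamic programming principles for general dynamics and costs \cite{BayraktarYao2017,BayraktarYao2024}, and in \cite{BayraktarYao2017} derive the viscosity property for a parabolic analogue of \eqref{Eqn:HJB}, without uniqueness. In quantile hedging, where the extra variable ranges over a bounded interval, Bayraktar, Huang and Song \cite{BHS} identify the value function as a minimal supersolution, and Bouveret and Chassagneux \cite{BouveretChassagneux} prove a comparison principle under polynomial growth. For control under an expectation constraint, Bouchard, Gnecco Heredia, Moreau and Pham \cite{BGMP} obtain comparison after bounding the control $\alpha$. These works do not describe the remaining solutions.

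Our first step is a Legendre transform in $y$, and this idea is not new. It is the analytic form of the Lagrange multiplier method of Kennedy \cite{Kennedy}, and was applied to viscosity solutions by Bouchard, Elie and Touzi \cite{BET} and in \cite{BHS}. Donaldson \cite{Donaldson} used it to convert an equation similar to \eqref{Eqn:HJB} into a family of obstacle problems. The closest precedent for our result is in K\"ahler geometry. There, work of Ross and Witt Nystr\"om \cite{RWN}, Darvas \cite{Darvas}, and Darvas, Di Nezza and Lu \cite{DDL} shows that the Legendre transform matches geodesic rays over a compact manifold with curves of singular envelopes. Theorem~\ref{Thm:Duality} below is a counterpart of that correspondence. Our main contribution is the next step, in which we identify the singularities with a single measure and show that, under \eqref{Eqn:Test}, no further solutions come from spatial infinity. The integral test is in the spirit of T\"acklind's test for the heat equation \cite{Tacklind}, but it restricts the data rather than the solution.

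Section~\ref{Section:Formulation} fixes the setting and lists the results. Section~\ref{Section:Duality} converts \eqref{Eqn:HJB} into a family of obstacle problems. Section~\ref{Section:Classification} contains the classification and its consequences for uniqueness. Section~\ref{Section:Sharpness} gives a smooth example of non-uniqueness and proves that \eqref{Eqn:Test} is sharp. Two lemmas from potential theory are proved in the Appendix.

\section{Problem Formulation}\label{Section:Formulation}

Let $W^0$ be a standard Brownian motion in $\R^d$ with its augmented natural filtration. We write $\PP^x$ and $\E^x$ when $W=x+W^0$. Throughout, $f:\R^d\to\R$ is continuous. For $y\geq0$, let $\T_{x,y}$ be the set of stopping times such that $\E^x[\tau]=y$, $\E^x[\tau^2]<\infty$ and $\E^x[f(W(\tau))^-]<\infty$. The last condition makes the expected payoff well defined. It does not change the supremum below when $f$ is bounded above, as in \cite{Miller}.

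\begin{defn}
The auxiliary value function is
\[w(x,y):=\sup_{\tau\in\T_{x,y}}\E^x[f(W(\tau))],\qquad(x,y)\in\R^d\times[0,\infty).\]
\end{defn}

The time-inconsistent problem of maximizing $\E^x[f(W(\tau))]+g(\E^x[\tau])$ then has value $\sup_{y\geq0}[w(x,y)+g(y)]$. Its value is therefore known, for every $g$, once $w$ has been identified.

Write $H[\phi]\in(-\infty,\infty]$ for the supremum in \eqref{Eqn:HJB} evaluated on a $C^2$ function $\phi$. Where $\phi_{yy}<0$ we have
\begin{equation}\label{Eqn:Hamiltonian}
H[\phi]=\half\Delta_x\phi-\frac{|\nabla_x\phi_y|^2}{2\phi_{yy}}.
\end{equation}
Where $\phi_{yy}\geq0$, the upper semi-continuous envelope of $H$, as a function of the Hessian, is $+\infty$. The usual definition for discontinuous Hamiltonians thus reads as follows.

\begin{defn}\label{Defn:Solution}
A solution of \eqref{Eqn:HJB} is a continuous function $u:\R^d\times[0,\infty)\to\R$ with $u(\cdot,0)=f$ such that, for each $C^2$ function $\phi$ and at each point with $y>0$:
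\begin{enumerate}
\item[(i)] if $u-\phi$ has a local minimum, then $\phi_y\geq H[\phi]$;
\item[(ii)] if $u-\phi$ has a local maximum and $\phi_{yy}<0$, then $\phi_y\leq H[\phi]$.
\end{enumerate}
A solution is called unrelaxed if (ii) holds without the restriction $\phi_{yy}<0$.
\end{defn}

The unrelaxed inequalities are those of Da Lio and Ley \cite[Definition 2.1]{DaLioLey}, which are used in \cite{Miller}. We will see that every solution is concave in $y$, so it has a \emph{slope}
\[s_u(x):=\lim_{y\to\infty}\frac{u(x,y)}{y}\in[-\infty,\infty).\]
Put $q(x):=|x|^2/d$, so that $\half\Delta q=1$, and define
\[\lambda_*:=\inf\{\lambda\in\R\mid f-\lambda q\text{ has a superharmonic majorant on }\R^d\}\in[-\infty,\infty].\]
Superharmonic functions take values in $(-\infty,\infty]$ and are not identically infinite. For $d=1$ they are the concave functions. If $f$ is bounded above then $\lambda_*\leq0$, and for the payoffs of \cite{Miller} we have $\lambda_*=-\beta$.

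Assuming that $d=1$ or that \eqref{Eqn:Test} holds, we prove the following:
\begin{enumerate}
\item The solutions are in bijection with the pairs $(c,m)$ of Definition~\ref{Defn:Admissible}, and their order can be read off from these pairs (Theorem~\ref{Thm:Classification}).
\item Solutions exist if and only if $\lambda_*<\infty$. In that case $w$ is the smallest solution, and the only one with slope identically $\lambda_*$ (Corollary~\ref{Cor:Uniqueness}).
\item The slopes of solutions are exactly the upper semi-continuous functions $s\geq\lambda_*$ which equal their infimum off a polar set. Only the constant ones determine the solution (Theorem~\ref{Thm:Slopes}).
\end{enumerate}
Theorem~\ref{Thm:Sharp} shows that the divergence of the integral in \eqref{Eqn:Test} cannot be weakened.

\section{Equivalent Family of Obstacle Problems}\label{Section:Duality}

In this section $f$ is an arbitrary continuous function. We show that solving \eqref{Eqn:HJB} amounts to solving a convex family of obstacle problems whose solutions may be infinite on polar sets.

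\subsection{Obstacle Problems with a Source}

Let $\M_rU(x)$ be the mean of $U$ over the sphere $\partial B(x,r)$. We call $U$ \emph{$\lambda$-superharmonic} if $U-\lambda q$ is superharmonic. Equivalently, $U$ is lower semi-continuous, $U\not\equiv\infty$, and
\begin{equation}\label{Eqn:Mean}
\M_rU(x)\leq U(x)+\lambda r^2/d\qquad\text{for all }x\in\R^d,\ r>0.
\end{equation}
In this case $\lambda-\half\Delta U$ is a Radon measure. Measures are non-negative unless called signed. Let $\Gamma$ be the standard solution of $-\half\Delta\Gamma=\delta_0$, namely $-|x|$ for $d=1$, $-\pi^{-1}\log|x|$ for $d=2$, and a positive multiple of $|x|^{2-d}$ for $d\geq3$.

We use the following classical facts (see \cite{ArmitageGardiner,Doob}, and \cite[Chapter 4]{HaymanKennedy} for the last).
\begin{itemize}
\item[(P1)] A superharmonic function $h$ is locally integrable and is at every point the limit of its means over small balls. Locally it is the $\Gamma$-potential of $-\half\Delta h$ plus a harmonic function. A locally integrable $h$ with $\Delta h\leq0$ has a superharmonic version.
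\item[(P2)] The set where a superharmonic function is infinite is polar. Polar sets are stable under countable unions, are Lebesgue-null, and are empty if $d=1$. A closed polar set is never hit by Brownian motion started outside it, and is removable for superharmonic functions which are bounded below.
\item[(P3)] If a family of superharmonic functions is locally uniformly bounded below, the lower semi-continuous envelope of its infimum is superharmonic and equals the infimum almost everywhere.
\item[(P4)] Every Radon measure on $\R^d$ equals $-\half\Delta P$ for some superharmonic $P$ on $\R^d$.
\end{itemize}

For $\lambda\in\R$ and a Radon measure $\mu$ on $\R^d$, set
\[\Sup(\lambda,\mu):=\{U\mid U\text{ is $\lambda$-superharmonic},\ U\geq f,\ \lambda-\half\Delta U\geq\mu\}.\]

\begin{lem}\label{Lem:Obstacle}
If $\Sup(\lambda,\mu)$ is not empty, it has a smallest element $V_{\lambda,\mu}$. This function is finite and continuous off $\supp\mu$, and $\lambda-\half\Delta V_{\lambda,\mu}=\mu$ on the open set $\{V_{\lambda,\mu}>f\}$.
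\end{lem}

We write $V_\lambda:=V_{\lambda,0}$, with $V_\lambda\equiv\infty$ if $\Sup(\lambda,0)$ is empty. Thus $V_\lambda$ is non-increasing in $\lambda$, finite and continuous for $\lambda>\lambda_*$, and infinite for $\lambda<\lambda_*$.

The second lemma is a special case of the inverse maximum principle of Dupaigne and Ponce \cite{DupaignePonce}.

\begin{lem}\label{Lem:Inverse}
Let $K\subset\R^d$ be closed and polar. Let $k\geq0$ be locally integrable on an open set, and suppose that $\sigma:=-\half\Delta k$ is a signed Radon measure there. Then $\sigma|_K\geq0$.
\end{lem}

Both lemmas are proved in the Appendix.

\subsection{Concavity and Restriction to Graphs}

Suppose $\half\Delta Y=-1$ and $\phi(x,y)=\psi(x)+\chi(y-Y(x))$. Direct differentiation gives
\begin{equation}\label{Eqn:Graph}
\half\Delta_x\phi+\alpha\cdot\nabla_x\phi_y+\half|\alpha|^2\phi_{yy}-\phi_y=\half\Delta\psi+\half\chi''(y-Y)\,|\alpha-\nabla Y|^2.
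\end{equation}
The first part of the next lemma was observed for the value function in \cite{Miller}.

\begin{lem}\label{Lem:Graph}
Let $u$ be a solution. Then $y\mapsto u(x,y)$ is concave for each $x$. If $Y$ is smooth and positive on a ball and $\half\Delta Y=-1$, then $x\mapsto u(x,Y(x))$ is superharmonic on that ball.
\end{lem}
\begin{proof}
Suppose $u(x_0,\cdot)$ is not concave. Then on some $[a,b]\subset(0,\infty)$ it falls below its chord $L$. Put $\chi(y):=L(y)+\epsilon(y-a)(y-b)$. For small $\epsilon>0$, the function $u(x_0,\cdot)-\chi$ vanishes at $a$ and $b$ and has a negative minimum on $[a,b]$. Let $\phi(x,y):=\chi(y)-N|x-x_0|^2$. For large $N$, the minimum of $u-\phi$ over $\overline B(x_0,1)\times[a,b]$ is interior. Since $\phi_{yy}>0$ we have $H[\phi]=\infty$, which contradicts (i).

Now let $u(x,Y(x))-\psi(x)$ have a strict local minimum at $x_0$, with $\psi\in C^2$. Let $\phi(x,y):=\psi(x)-N(y-Y(x))^2$. For large $N$, the function $u-\phi$ has local minima at points $(x_N,y_N)\to(x_0,Y(x_0))$. Using (i) and \eqref{Eqn:Graph} with $\alpha=\nabla Y(x_N)$, we obtain $\Delta\psi(x_N)\leq0$. Hence $\Delta\psi(x_0)\leq0$. A continuous viscosity supersolution of Laplace's equation is superharmonic.
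\end{proof}

\subsection{Equivalence through the Legendre Transform}

\begin{defn}\label{Defn:Dual}
A dual family consists of a number $c\in[-\infty,\infty)$, an upper semi-continuous function $s:\R^d\to[c,\infty)$, and functions $U_\lambda$, $\lambda>c$, such that:
\begin{itemize}
\item[(D1)] $U_\lambda$ is $\lambda$-superharmonic and $U_\lambda\geq f$;
\item[(D2)] for each $x$, the map $\lambda\mapsto U_\lambda(x)$ is convex, non-increasing, and tends to $f(x)$ as $\lambda\to\infty$;
\item[(D3)] $U_\lambda$ is finite and continuous on $\{s<\lambda\}$, and $\half\Delta U_\lambda=\lambda$ on $\{s<\lambda\}\cap\{U_\lambda>f\}$;
\item[(D4)] $U_\lambda=\infty$ on $\{s>\lambda\}$.
\end{itemize}
\end{defn}

For $\lambda>c$, the closed set
\[K_\lambda:=\{s\geq\lambda\}\]
is polar, because $U_\kappa$ is infinite on it for $c<\kappa<\lambda$. In particular $c=\inf s$.

\begin{thm}\label{Thm:Duality}
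The formulas
\begin{equation}\label{Eqn:Legendre}
U_\lambda(x)=\sup_{y\geq0}\,[u(x,y)-\lambda y],\qquad u(x,y)=\inf_{\lambda>c}\,[U_\lambda(x)+\lambda y],
\end{equation}
with $s=s_u$ and $c=\inf s_u$, define a bijection between solutions and dual families.
\end{thm}
\begin{proof}
In the first three steps $u$ is a solution, and $U_\lambda$ is defined by \eqref{Eqn:Legendre} for all $\lambda\in\R$.
\begin{enumerate}
\item By concavity, $s(x)=\inf_{n\in\mathbb N}[u(x,n+1)-u(x,n)]$, so $s$ is upper semi-continuous. If $s(x_0)<\lambda_0$, there is an $n$ with $u(x,n+1)-u(x,n)<\lambda$ for all $(x,\lambda)$ near $(x_0,\lambda_0)$. For these points the supremum may be taken over $[0,n+1]$. Hence $U_\lambda(x)$ is finite and jointly continuous on $\{(x,\lambda)\mid s(x)<\lambda\}$. Property (D4) and the inequality $U_\lambda\geq f$ are immediate.

The map $\lambda\mapsto U_\lambda(x)$ is convex, non-increasing and lower semi-continuous, hence right-continuous. It is infinite for $\lambda<c$. The Fenchel-Moreau theorem therefore gives the second formula in \eqref{Eqn:Legendre}. Taking $y=0$ completes (D2).

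\item We prove (D1). Let $\lambda>c$. Then $U_\lambda$ is lower semi-continuous and is finite somewhere, so it remains to check \eqref{Eqn:Mean}. Fix $B=B(x,r)$ and a continuous function $k<U_\lambda$ on $\partial B$. For each $z\in\partial B$ there is $y_z>0$ such that $u(\cdot,y_z)-\lambda y_z>k$ near $z$. Combine finitely many of the $y_z$ by a partition of unity. By concavity, we obtain a continuous $\eta>0$ with
\[u(z,\eta(z))-\lambda\eta(z)>k(z)\qquad\text{for all }z\in\partial B.\]
Solve $\half\Delta Y=-1$ in $B$ with $Y=\eta$ on $\partial B$. Then $Y>0$ and $Y(x)=\M_r\eta(x)+r^2/d$. Lemma~\ref{Lem:Graph} gives
\[U_\lambda(x)\geq u(x,Y(x))-\lambda Y(x)\geq\M_rk(x)-\lambda r^2/d.\]
Taking the supremum over $k$ yields \eqref{Eqn:Mean}.

\item To complete (D3), it suffices to show that $\half\Delta U_{\lambda_0}\geq\lambda_0$ in the viscosity sense on $\{s<\lambda_0\}\cap\{U_{\lambda_0}>f\}$. Let $U_{\lambda_0}-\psi$ have a strict local maximum at a point $x_0$ of this set. By joint continuity, for large $N$ the function
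\[(x,\lambda)\mapsto U_\lambda(x)-\psi(x)-\tfrac N2(\lambda-\lambda_0)^2\]
has a local maximum $M_N$ at points $(x_N,\lambda_N)\to(x_0,\lambda_0)$, and $U_{\lambda_N}(x_N)>f(x_N)$. The supremum defining $U_{\lambda_N}(x_N)$ is thus attained at some $y_N>0$. For $(x,\lambda)$ near $(x_N,\lambda_N)$ and all $y\geq0$,
\begin{equation}\label{Eqn:Touch}
u(x,y)\leq\psi(x)+M_N+\tfrac N2(\lambda-\lambda_0)^2+\lambda y,
\end{equation}
with equality at $(x_N,y_N,\lambda_N)$. Differentiating in $\lambda$ gives $\lambda_N=\lambda_0-y_N/N$. For $y$ near $y_N$ we may therefore take $\lambda=\lambda_0-y/N$ in \eqref{Eqn:Touch}. This shows that
\[\phi(x,y):=\psi(x)+M_N+\lambda_0y-\frac{y^2}{2N}\]
touches $u$ from above at $(x_N,y_N)$. Since $\phi_{yy}<0$, condition (ii) and \eqref{Eqn:Hamiltonian} give $\lambda_N\leq\half\Delta\psi(x_N)$. Let $N\to\infty$.

\item Conversely, take a dual family and define $u$ by \eqref{Eqn:Legendre}. We first check that $U_\lambda(x)$ is right-continuous in $\lambda$. For $\kappa>c$, the increasing limit of $U_\lambda$ as $\lambda\downarrow\kappa$ is at most $U_\kappa$ and satisfies \eqref{Eqn:Mean} with $\kappa$, so it is $\kappa$-superharmonic. Off the null set $K_\kappa$ it equals $U_\kappa$, since a finite convex function on an open interval is continuous. By (P1) the two agree everywhere.

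If $c$ is finite, put $U_c:=\lim_{\lambda\downarrow c}U_\lambda$, which still satisfies \eqref{Eqn:Mean}, and $U_\lambda:=\infty$ for $\lambda<c$. Then $\lambda\mapsto U_\lambda(x)$ is proper, convex, non-increasing and lower semi-continuous on $\R$. The Fenchel-Moreau theorem gives the first formula in \eqref{Eqn:Legendre}. By (D3) and (D4), the concave function $u(x,\cdot)$ has slope $s(x)$. It remains to show that $u$ is a solution.

\item We prove that $u$ is continuous. By (D2), $u(\cdot,0)=f$. By (D4) and right-continuity, the infimum defining $u(x,y)$ may be restricted to $\lambda>s(x)$. For these $\lambda$ the function $U_\lambda$ is continuous near $x$, so $u$ is upper semi-continuous. By (D1),
\begin{equation}\label{Eqn:Coercive}
U_\lambda(x)+\lambda y\geq\M_rf(x)+\lambda(y-r^2/d)\qquad\text{for all }r\geq0,
\end{equation}
where $\M_0f=f$. The choice $r^2=dy$ shows that $u$ is finite, and continuous at $y=0$.

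Let $(x_n,y_n)\to(x,y)$ with $y>0$. Choose $\lambda_n>c$ with $U_{\lambda_n}(x_n)+\lambda_ny_n\leq u(x_n,y_n)+1/n$. The right-hand side is bounded above. Taking $r=0$ and $r^2=d(y_n+1)$ in \eqref{Eqn:Coercive} shows that $(\lambda_n)$ is bounded. Along any subsequence with $\lambda_n\to\lambda$, and for any $\kappa>\lambda$,
\[\liminf u(x_n,y_n)\geq\liminf U_\kappa(x_n)+\lambda y\geq U_\kappa(x)+\lambda y\geq u(x,y)-(\kappa-\lambda)y.\]
Letting $\kappa\downarrow\lambda$ proves lower semi-continuity.

\item Let $\phi$ touch $u$ from below at $(x_0,y_0)$, with $y_0>0$. By \eqref{Eqn:Coercive} and lower semi-continuity, $U_\lambda(x_0)+\lambda y_0$ attains its minimum at some $\lambda\in\R$. Then $\phi$ touches $U_\lambda(x)+\lambda y$ from below, so $\phi_y(x_0,y_0)=\lambda$. Fix $\alpha$ and put $Y(x):=y_0+\alpha\cdot(x-x_0)$. The function $\phi(x,Y(x))-\lambda Y(x)$ touches $U_\lambda$ from below at $x_0$, and \eqref{Eqn:Mean} gives
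\[\half\Delta_x\phi+\alpha\cdot\nabla_x\phi_y+\half|\alpha|^2\phi_{yy}\leq\lambda\qquad\text{at }(x_0,y_0).\]
This proves (i).

\item Let $\phi$ touch $u$ from above at $(x_0,y_0)$, with $y_0>0$ and $\phi_{yy}(x_0,y_0)<0$. Put $\lambda:=\phi_y(x_0,y_0)$. The concave function $u(x_0,y)-\lambda y$ has a strict local maximum at $y_0$. Hence $s(x_0)<\lambda$ and $U_\lambda(x_0)=u(x_0,y_0)-\lambda y_0>f(x_0)$.

Fix a small $\delta>0$. For $x$ near $x_0$, the function $u(x,y)-\lambda y$ is larger at $y_0$ than at $y_0\pm\delta$. By concavity,
\[U_\lambda(x)\leq\psi(x):=\max_{|y-y_0|\leq\delta}[\phi(x,y)-\lambda y],\]
with equality at $x_0$. By the implicit function theorem, the maximizer is a $C^1$ function $Y(x)$ near $x_0$, with $\nabla Y=-\nabla_x\phi_y/\phi_{yy}$, and $\nabla\psi(x)=(\nabla_x\phi)(x,Y(x))$. Thus $\psi$ is $C^2$, and $\half\Delta\psi(x_0)=H[\phi](x_0,y_0)$ by \eqref{Eqn:Hamiltonian}. Now (D3) gives $\lambda=\half\Delta U_\lambda(x_0)\leq H[\phi](x_0,y_0)$, which is (ii).\qedhere
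\end{enumerate}
\end{proof}

\section{Classification and Uniqueness Properties}\label{Section:Classification}

We now determine all dual families. The following is the only growth condition we need.

\begin{assumption}\label{Assumption:Growth}
Either $d=1$, or $d\geq2$ and \eqref{Eqn:Test} holds.
\end{assumption}

For $d\geq2$ this allows, for instance, $\omega(r)=C(1+r^2)\log(e+r)$. We may and do assume that $\omega(r)\geq r^2$. Indeed, replace $\omega(r)$ by $\max\{\omega(r),r^2\}$. Either this changes nothing for large $r$, or $\omega(r_n)\leq r_n^2$ along some sequence $r_n\to\infty$. In the second case each interval $[r_n/2,r_n]$ contributes at least $3/8$ to the new integral, which therefore still diverges.

The assumption enters through the next lemma. Let $T_r:=\inf\{t\geq0\mid|W(t)|\geq r\}$.

\begin{lem}\label{Lem:Tail}
Let $\omega$ be as in \eqref{Eqn:Test}. If $\tau$ is a stopping time with $\E^x[\tau]<\infty$, then
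\[\liminf_{r\to\infty}\,\omega(4r)\,\PP^x[T_r<\tau]=0.\]
\end{lem}
\begin{proof}
By Doob's inequality,
\[\int_0^\infty2r\,\PP^x[T_r<\tau]\,dr\leq\E^x\Big[\sup_{t\leq\tau}|W(t)|^2\Big]\leq4\big(|x|^2+d\,\E^x[\tau]\big)<\infty.\]
A positive lower limit would imply $\int^\infty r/\omega(4r)\,dr<\infty$, contrary to \eqref{Eqn:Test}.
\end{proof}

\subsection{Classification of Solutions}

Let $c\in[-\infty,\infty)$ and let $m$ be a Radon measure on $\R^d\times(c,\infty)$. For $x\in\R^d$, $\lambda>c$ and Borel sets $A\subset\R^d$, define
\begin{equation}\label{Eqn:Sources}
s_m(x):=\sup\big(\{c\}\cup\{t\mid(x,t)\in\supp m\}\big),\qquad\mu_\lambda(A):=\int_{A\times(\lambda,\infty)}(t-\lambda)\,m(dz,dt).
\end{equation}

\begin{defn}\label{Defn:Admissible}
The pair $(c,m)$ is admissible if:
\begin{itemize}
\item[(A1)] $s_m$ is locally bounded above;
\item[(A2)] $\int_{B(x,1)}\Gamma(x-z)\,\mu_\lambda(dz)=+\infty$ whenever $c<\lambda<s_m(x)$;
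\item[(A3)] $\Sup(\lambda,\mu_\lambda)$ is non-empty for every $\lambda>c$.
\end{itemize}
\end{defn}

Since $\supp m$ is closed in $\R^d\times(c,\infty)$, condition (A1) implies that $s_m$ is upper semi-continuous. It also implies that $\mu_\lambda$ is a Radon measure. This measure is carried by $\{s_m>\lambda\}$, so its support lies in $\{s_m\geq\lambda\}$.

Conditions (A1) and (A2) do not involve $f$. For $d=1$ they force $m=0$. Condition (A3) requires $c\geq\lambda_*$, and the next lemma shows that it requires nothing more when the measures $\mu_\lambda$ are finite.

\begin{lem}\label{Lem:Finite}
If $\lambda>\lambda_*$ and $\mu$ is a finite measure, then $\Sup(\lambda,\mu)$ is non-empty.
\end{lem}
\begin{proof}
Fix $\kappa\in(\lambda_*,\lambda)$. Let $\rho$ be the uniform probability density on a ball centered at the origin, so large that $\rho*\mu\leq\lambda-\kappa$. The kernel $n:=\Gamma-\Gamma*\rho$ is non-negative, integrable and compactly supported, and $-\half\Delta(n*\mu)=\mu-\rho*\mu$. Hence $V_\kappa+n*\mu$ has a version in $\Sup(\lambda,\mu)$.
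\end{proof}

We come to the main result.

\begin{thm}\label{Thm:Classification}
Under Assumption~\ref{Assumption:Growth}, the formula
\[u_{c,m}(x,y):=\inf_{\lambda>c}\,[V_{\lambda,\mu_\lambda}(x)+\lambda y]\]
defines a bijection from the admissible pairs $(c,m)$ onto the solutions of \eqref{Eqn:HJB}. The slope of $u_{c,m}$ is $s_m$. Moreover, $u_{c,m}\leq u_{c',m'}$ if and only if $c\leq c'$ and $\mu_\lambda\leq\mu'_\lambda$ for all $\lambda>c'$.
\end{thm}
\begin{proof}
For a dual family we write $\nu_\lambda:=\lambda-\half\Delta U_\lambda$.
\begin{enumerate}
\item \emph{Admissible pairs give solutions.} Let $(c,m)$ be admissible. By Theorem~\ref{Thm:Duality}, it is enough to show that $c$, $s:=s_m$ and $U_\lambda:=V_{\lambda,\mu_\lambda}$ form a dual family. Properties (D1) and (D3) follow from Lemma~\ref{Lem:Obstacle}. Property (D4) follows from (A2), (P1) and $\nu_\lambda\geq\mu_\lambda$.

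The map $\lambda\mapsto\mu_\lambda$ is non-increasing and convex. Hence $U_\kappa\in\Sup(\lambda,\mu_\lambda)$ for $c<\kappa<\lambda$, and $\theta U_{\lambda_0}+(1-\theta)U_{\lambda_1}\in\Sup(\lambda,\mu_\lambda)$ for $\lambda=\theta\lambda_0+(1-\theta)\lambda_1$ and $0<\theta<1$. By minimality, $\lambda\mapsto U_\lambda(x)$ is non-increasing and convex.

To find its limit, fix $x_0$ and $\epsilon>0$, let $B:=B(x_0,1)$, and take $\kappa>\sup_{\overline B}s$. Then $U_\kappa$ is continuous near $\overline B$. For large $L$, the function $b(x):=f(x_0)+\epsilon+L|x-x_0|^2$ exceeds $f$ on $\overline B$ and exceeds $U_\kappa$ on $\partial B$. Let $\lambda\geq\max\{\kappa,dL\}$. Since $\mu_\lambda(\overline B)=0$, the function equal to $\min\{U_\kappa,b\}$ in $B$ and to $U_\kappa$ elsewhere belongs to $\Sup(\lambda,\mu_\lambda)$. Thus $U_\lambda(x_0)\leq f(x_0)+\epsilon$, and (D2) holds.

\item \emph{Injectivity and order.} On $\{s>\lambda\}$ we have $U_\lambda=\infty>f$, and this set carries $\mu_\lambda$. Lemma~\ref{Lem:Obstacle} gives
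\begin{equation}\label{Eqn:Recover}
\mu_\lambda=\nu_\lambda|_{\{s>\lambda\}}.
\end{equation}
So $u_{c,m}$ determines $c=\inf s$ and all the measures $\mu_\lambda$. It then determines $m$, which is the second distributional derivative of $\mu_\lambda$ in $\lambda$.

Suppose $u_{c,m}\leq u_{c',m'}$. Then $s\leq s'$, $c\leq c'$, and $U_\lambda\leq U'_\lambda$ for $\lambda>c'$. Lemma~\ref{Lem:Inverse} shows that $\nu_\lambda\leq\nu'_\lambda$ on the closed polar set $\{s'\geq\lambda\}$. By \eqref{Eqn:Recover}, $\mu_\lambda\leq\mu'_\lambda$. The converse follows from the minimality of $V_{\lambda,\mu_\lambda}$.

\item \emph{The measure of a solution.} We turn to surjectivity. Take any solution, with its dual family, and define
\[\mu_\lambda:=\nu_\lambda|_{K_\lambda},\qquad\lambda>c.\]
Let $c<\kappa<\lambda$. Off $K_\lambda$ the function $U_\lambda$ is locally bounded. Applying Lemma~\ref{Lem:Inverse} locally to $C-U_\lambda$, with $C$ a large constant, gives $\nu_\lambda(K_\kappa\setminus K_\lambda)=0$. Therefore $\mu_\lambda=\nu_\lambda|_{K_\kappa}$ for all $\lambda\geq\kappa$.

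Now apply Lemma~\ref{Lem:Inverse} with $K=K_\kappa$ to the functions
\[U_{\lambda_0}-U_{\lambda_1}\qquad\text{and}\qquad\theta U_{\lambda_0}+(1-\theta)U_{\lambda_1}-U_{\theta\lambda_0+(1-\theta)\lambda_1},\]
where $\kappa\leq\lambda_0\leq\lambda_1$. They are defined almost everywhere and are non-negative by (D2). We conclude that $\lambda\mapsto\mu_\lambda$ is non-increasing and convex.

Let $m$ be the distribution $\partial_\lambda^2\mu_\lambda$ on $\R^d\times(c,\infty)$. It is non-negative on products $\psi(x)\eta(\lambda)$ of non-negative test functions. Mollifying with such products shows that $m$ is a non-negative distribution, hence a Radon measure. For a test function $\psi\geq0$, the convex function $\lambda\mapsto\int\psi\,d\mu_\lambda$ vanishes for $\lambda>\sup_{\supp\psi}s$. Integrating its second derivative twice from $+\infty$ shows that $\mu_\lambda$ is given by \eqref{Eqn:Sources}.

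\item \emph{The pair $(c,m)$ is admissible.} The measure $m$ vanishes on the open set $\{(x,t)\mid s(x)<t\}$. Hence $s_m\leq s$, which gives (A1). If $c<\lambda<s_m(x)$, then $U_\lambda(x)=\infty$, so $U_\lambda>f$ near $x$. By (D3), $\nu_\lambda=\mu_\lambda$ near $x$. Since $U_\lambda(x)=\infty$, (P1) gives (A2). Finally, (A3) holds because $U_\lambda\in\Sup(\lambda,\mu_\lambda)$.

\item \emph{The remainder is subharmonic.} Fix $\lambda>c$ and put $V:=V_{\lambda,\mu_\lambda}\leq U_\lambda$. It remains to prove that $U_\lambda=V$. Off $K_\lambda$, the function $h:=U_\lambda-V$ is continuous and non-negative. Where it is positive we have $U_\lambda>f$, so $\half\Delta U_\lambda=\lambda\geq\half\Delta V$. Hence $h$ is subharmonic off $K_\lambda$. On $K_\lambda$, we have the inequality of measures
\[(\half\Delta h)|_{K_\lambda}=(\lambda-\half\Delta V)|_{K_\lambda}-\mu_\lambda\geq0.\]
Thus $\Delta h\geq0$ on $\R^d$, and $h$ extends to a non-negative subharmonic function on all of $\R^d$.

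\item \emph{The remainder vanishes.} Fix $\kappa\in(c,\lambda)$, and let $\tau$ be the exit time from the open set
\[D:=\{U_\lambda>f\}\setminus K_\kappa.\]
On $D$ we have $U_\kappa\geq U_\lambda>f$. So $U_\kappa-U_\lambda$ is smooth and non-negative there, with $\half\Delta(U_\kappa-U_\lambda)=\kappa-\lambda$. It\^o's formula on an exhaustion of $D$ by relatively compact open sets gives
\begin{equation}\label{Eqn:ExitTime}
\E^x[\tau]\leq\frac{U_\kappa(x)-U_\lambda(x)}{\lambda-\kappa}<\infty\qquad\text{for }x\in D.
\end{equation}
Outside $D\cup K_\kappa$ we have $f\leq V\leq U_\lambda=f$, so $h=0$ there. Since $K_\kappa$ is not hit, $h(W(\tau))=0$ almost surely for every starting point $x\in D$.

If $d=1$, then \eqref{Eqn:ExitTime} shows that the components of $D$ are bounded intervals. The convex function $h\geq0$ vanishes at their endpoints, hence on $D$.

Let $d\geq2$, $x\in D$ and $r>\max\{1,|x|\}$. For $|z|\leq r$ we have $B(z,r)\subset B(x,3r)\subset B(0,4r)$. The sub-mean value inequality for $h$, inequality \eqref{Eqn:Mean} for $U_\lambda$, and $V\geq f$ give
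\[h(z)\leq\frac{3^d}{|B(x,3r)|}\int_{B(x,3r)}(U_\lambda-V)\leq3^d\big(U_\lambda(x)+9|\lambda|r^2+\omega(4r)\big)\leq C\omega(4r),\]
with $C$ independent of $z$ and $r$. By optional stopping,
\[h(x)\leq\E^x[h(W(\tau\wedge T_r))]\leq C\omega(4r)\,\PP^x[T_r<\tau].\]
Lemma~\ref{Lem:Tail} and \eqref{Eqn:ExitTime} yield $h(x)=0$.

In both cases $U_\lambda=V$ off the null set $K_\kappa$, hence everywhere by (P1). The given solution is therefore $u_{c,m}$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Characterization of the Value Function}

To locate $w$ in this list we need Lagrange duality, as in \cite{Kennedy}. We include a proof, since $f$ may be unbounded in both directions and the constraint is an equality.

\begin{prop}\label{Prop:Value}
Let Assumption~\ref{Assumption:Growth} hold. If $\lambda_*<\infty$, then $w=u_{\lambda_*,0}$. If $\lambda_*=\infty$, then $w(x,y)=\infty$ for all $x$ and all $y>0$.
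\end{prop}
\begin{proof}
Since $w(\cdot,0)=f$, it suffices to prove that $w(x,y)=\inf_{\lambda\in\R}[V_\lambda(x)+\lambda y]$ for $y>0$.
\begin{enumerate}
\item Let $\T_0$ be the set of stopping times bounded by the exit time of $W^0$ from some ball, and put
\[R_\lambda(x):=\sup_{\tau\in\T_0}\E[f(x+W^0(\tau))-\lambda\tau].\]
Each expectation is continuous in $x$, so $R_\lambda\geq f$ is lower semi-continuous. Let $k<R_\lambda$ be continuous on $\partial B(x,r)$. By compactness, there are finitely many elements of $\T_0$ such that, from each point $z$ of the sphere, one of them earns more than $k(z)$. Run until the sphere is reached and then use the first such element. This gives $R_\lambda(x)\geq\M_rk(x)-\lambda r^2/d$. Hence $R_\lambda$ satisfies \eqref{Eqn:Mean}, and $R_\lambda\geq V_\lambda$.

\item Fix $x$. Let $\hat w$ be the upper concave envelope on $[0,\infty)$ of the set of points $(\E^x[\tau],\E^x[f(W(\tau))])$, $\tau\in\T_0$. Exit times from balls realize every mean, so $\hat w>-\infty$. On $(0,\infty)$, either $\hat w\equiv\infty$ or $\hat w$ has a supporting line at each point. In both cases
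\[\hat w(y)=\inf_{\lambda\in\R}[R_\lambda(x)+\lambda y]\geq\inf_{\lambda\in\R}[V_\lambda(x)+\lambda y].\]
We claim that $w(x,y)\geq\hat w(y)$. In one variable, the envelope is a supremum over mixtures of two points. It therefore suffices to approximate a mixture, with mean $y$, of $\tau_0,\tau_1\in\T_0$ with means $y_0<y<y_1$.

Let $\sigma$ be the exit time of $W^0$ from $B(0,\epsilon)$. Its law has no atoms. For small $\epsilon$ there is thus an event $A$, determined by $\sigma$, whose probability $p$ satisfies $\epsilon^2/d+py_1+(1-p)y_0=y$. After $\sigma$, apply $\tau_1$ on $A$ and $\tau_0$ off $A$ to the increments of $W^0$. This defines an element of $\T_{x,y}$. As $\epsilon\to0$ its payoff tends to that of the mixture, since $f$ is locally uniformly continuous. The claim follows.

\item For the reverse inequality, let $V_\lambda$ be finite and let $\tau\in\T_{x,y}$. Put $h:=V_\lambda-\lambda q$, which is continuous and superharmonic. Since $\E^x[q(W(\tau))]=q(x)+y$, the variable $h(W(\tau))^-$ is integrable. If $\E^x[h(W(\tau))]\leq h(x)$, then $\E^x[f(W(\tau))]\leq V_\lambda(x)+\lambda y$, as required.

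For $d=1$ the inequality for $h$ is Jensen's inequality. For $d\geq2$ we have $h(z)\geq-C\omega(|z|)$. Optional stopping at $\tau\wedge T_r$, with $r>|x|$, gives
\[\E^x[h(W(\tau));\,\tau\leq T_r]\leq h(x)+C\omega(r)\,\PP^x[T_r<\tau].\]
Let $r\to\infty$ along the sequence provided by Lemma~\ref{Lem:Tail}.\qedhere
\end{enumerate}
\end{proof}

\begin{cor}\label{Cor:Uniqueness}
Let Assumption~\ref{Assumption:Growth} hold. Then \eqref{Eqn:HJB} has a solution if and only if $\lambda_*<\infty$. In that case:
\begin{enumerate}
\item[(a)] $w$ is the smallest solution, and the only solution whose slope is identically $\lambda_*$.
\item[(b)] The other solutions with constant slope are the functions
\[u_{c,0}(x,y)=\max_{0\leq z\leq y}\,[w(x,z)+c(y-z)],\qquad c>\lambda_*.\]
For $d=1$ there are no further solutions.
\item[(c)] For $d=1$, every unrelaxed solution equals $w$.
\end{enumerate}
\end{cor}
\begin{proof}
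Every admissible pair has $\lambda_*\leq c<\infty$, and $(c,0)$ is admissible for all such $c$. Since $\inf s_m=c$, the slope is constant exactly when $m=0$. With Theorem~\ref{Thm:Classification} and Proposition~\ref{Prop:Value}, this proves everything except the formula in (b) and part (c).

The right-hand side of that formula is continuous and concave in $y$. Its transform \eqref{Eqn:Legendre} equals $V_\lambda$ for $\lambda>c$ and is infinite for $\lambda<c$. Hence it equals $u_{c,0}$.

For (c), let $d=1$ and $\lambda_*<\kappa<c$. If $V_c-cq$ were affine, the non-negative function $V_\kappa-V_c$ would have second derivative at most $2(\kappa-c)<0$ on $\R$, which is impossible. So the concave function $V_c-cq$ is not convex. Hence some $\psi\in C^2$ touches $V_c$ from above at a point $x_0$ with $\half\psi''(x_0)<c$. By Lemma~\ref{Lem:Obstacle}, $V_c(x_0)=f(x_0)$. Since
\[f(x)+cy\leq u_{c,0}(x,y)\leq V_c(x)+cy,\]
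the function $\phi:=\psi(x)+cy$ touches $u_{c,0}$ from above at $(x_0,1)$. There $\phi_y=c>H[\phi]$, so $u_{c,0}$ is not unrelaxed.
\end{proof}

\begin{remark}\label{Rem:Miller}
For the payoffs of \cite{Miller}, part (a) says that $w$ is the only solution with slope $-\beta$, and by (b) the slope need only be checked at one point $x$. Linear growth cannot replace this condition. Take $f(x)=-\sqrt{1+x^2}$, which satisfies the hypotheses of \cite{Miller} with $\beta=0$. Then $\lambda_*=0$ and $V_\lambda=f$ for $\lambda\geq0$. So $w(x,y)=f(x)$, and the solutions are $f(x)+cy$ with $c\geq0$. All of them have linear growth. None is unrelaxed, since $c>\half f''$. Thus \cite[Theorem 4]{Miller}, as stated, fails under either definition.
\end{remark}

\subsection{Prescribing the Slope}

The slope plays the role of a boundary condition at $y=\infty$. The classification settles both existence and uniqueness for this boundary value problem. We use Evans' theorem (\cite{Evans}, \cite[Chapter III]{Landkof}): a non-empty compact polar set $K\subset\R^d$, $d\geq2$, carries a probability measure whose $\Gamma$-potential is $+\infty$ at every point of $K$.

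\begin{thm}\label{Thm:Slopes}
Let Assumption~\ref{Assumption:Growth} hold. Let $s:\R^d\to[-\infty,\infty)$ and $c:=\inf s$. There is a solution with slope $s$ if and only if $s$ is upper semi-continuous, $c\geq\lambda_*$, and $\{s>c\}$ is polar. Such a solution is unique if $s$ is constant. Otherwise there is a continuum of them.
\end{thm}
\begin{proof}
The conditions are necessary by Theorem~\ref{Thm:Duality}, since $\{s>c\}$ is a countable union of sets $K_\lambda$. Constant slopes are covered by Corollary~\ref{Cor:Uniqueness}.

Suppose that $s$ satisfies the conditions and is not constant. Enumerate the pairs $(t_n,r_n)$, with $t_n>c$ rational and $r_n$ a positive integer, for which the compact polar set $E_n:=\{s\geq t_n\}\cap\overline B(0,r_n)$ is non-empty. Let $e_n$ be the measure given by Evans' theorem for $E_n$, and put
\[m:=\sum_n\frac{2^{-n}}{1+|t_n|}\;e_n\otimes\delta_{t_n}.\]
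The support of $m$ lies in the closed set $\{(x,t)\mid t\leq s(x)\}$. So $s_m\leq s$, and (A1) holds. If $c<\lambda<s(x)$, there is an $n$ with $t_n>\lambda$ and $x\in E_n$. Then $\mu_\lambda$ dominates a positive multiple of $e_n$, so the integral in (A2) is infinite. In particular $x\in\supp\mu_\lambda$, so $s_m(x)\geq\lambda$. This proves (A2) and $s_m=s$. Each $\mu_\lambda$ is finite, so Lemma~\ref{Lem:Finite} gives (A3).

The same argument applies to $\theta m$ for every $\theta>0$. By Theorem~\ref{Thm:Classification}, the functions $u_{c,\theta m}$ are distinct solutions with slope $s$.
\end{proof}

\section{Sharpness and Concluding Remarks}\label{Section:Sharpness}

We close with two constructions in dimension $d\geq2$. The first shows that the measure $m$ is not a product of the relaxed definition or of low regularity. The second shows that the integral test is sharp.

\subsection{Smooth Solutions with a Polar Source}

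\begin{prop}\label{Prop:Smooth}
Let $d\geq2$. There is a bounded smooth payoff for which \eqref{Eqn:HJB} has two different classical solutions in $C^\infty(\R^d\times[0,\infty))$, both satisfying $0\leq u-f\leq y$. One of them is $w$, and their slopes differ only at the origin.
\end{prop}
\begin{proof}
Let $F:\R\to\R$ be smooth, concave and non-decreasing, with $F(t)=t$ for $t\leq1$ and $F$ constant for $t\geq2$. Take $f:=F(q)$. Since $f$ is bounded, \eqref{Eqn:Mean} gives $\lambda_*=0$. By \eqref{Eqn:Graph} with $Y=-q$, the function $F(q(x)+y)$ is a classical solution with slope $0$. It equals $w$ by Corollary~\ref{Cor:Uniqueness}.

Let $G(t):=\log t$ if $d=2$, and $G(t):=-t^{1-d/2}$ if $d\geq3$. Then $G(q)$ is harmonic off the origin, and $\Psi(t):=t+G(t)$ is an increasing diffeomorphism of $(0,\infty)$ onto $\R$. Define $\Phi$ by $\Phi\circ\Psi=F+G$. Then
\[\Phi'(\Psi(t))=1-\frac{1-F'(t)}{1+G'(t)}\]
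is non-increasing and goes from $1$ to $0$, so $\Phi$ is concave. By \eqref{Eqn:Graph} with $Y=-\Psi(q)$ and $\psi=-G(q)$, the function
\[u(x,y):=\Phi\big(y+\Psi(q(x))\big)-G(q(x))\]
solves \eqref{Eqn:HJB} classically for $x\neq0$, and has slope $0$ there. Since $\Phi(z)=z$ for $z\leq\Psi(1)$, we have $u=q(x)+y$ near each point $(0,y)$. So $u$ extends to a smooth solution with $s_u(0)=1$. The stated bounds follow from $0\leq F',\Phi'\leq1$.
\end{proof}

Classical solutions are unrelaxed. Hence, for $d\geq2$, uniqueness under linear growth fails under either definition, even when $w$ is smooth.

\subsection{Sharpness of the Integral Test}

\begin{thm}\label{Thm:Sharp}
Let $d\geq2$, and let $\omega:[0,\infty)\to[1,\infty)$ be non-decreasing with $\int_1^\infty r/\omega(r)\,dr<\infty$. There is a continuous $f$ with $-\omega(|x|)\leq f(x)\leq0$ and $\lambda_*=0$ for which \eqref{Eqn:HJB} has a continuum of solutions satisfying $f\leq u\leq0$. All of them have slope identically $\lambda_*$. In particular, the conclusions of Theorems~\ref{Thm:Classification} and~\ref{Thm:Slopes} fail for this $f$.
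\end{thm}

The proof builds a planar domain with finite mean exit time which carries a positive harmonic function, zero on the boundary, of growth at most $\omega$. It rests on the relation between exit times and Hardy spaces found by Burkholder \cite{Burkholder}. The injectivity argument is the classical one for Stieltjes transforms (see \cite{Thale}).

\begin{proof}
It suffices to treat $d=2$, since the same argument applies to functions of the first two coordinates in $\R^d$. Identify $\R^2$ with $\mathbb C$ and let $\Pi:=\{\re\zeta>0\}$. Put $\omega_k:=\omega(2^k)$ and $a_k:=4^k/\omega_k$. By monotonicity of $\omega$, $\sum_ka_k<\infty$. For $\zeta\in\overline\Pi$ and $t\geq0$, define
\[\Theta(\zeta):=\sum_{k\geq0}2^{k+3}\frac{\zeta}{\zeta+\omega_k},\qquad\rho(t):=\sum_{k\geq0}2^{k+3}\min\{1,t/\omega_k\}.\]
Then $\Theta$ is continuous on $\overline\Pi$ and holomorphic on $\Pi$, and $|\Theta(\zeta)|\leq\rho(|\zeta|)$.
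\begin{enumerate}
\item We show that $\Theta$ is injective on $\Pi$. For $\zeta_1\neq\zeta_2$,
\[\frac{\Theta(\zeta_1)-\Theta(\zeta_2)}{\zeta_1-\zeta_2}=\sum_k\frac{2^{k+3}\omega_k}{(\zeta_1+\omega_k)(\zeta_2+\omega_k)}.\]
If $\im\zeta_1\,\im\zeta_2\leq0$, all denominators have positive real part. Otherwise their imaginary parts all have the same strict sign. In both cases the sum is not zero.

Each $\zeta/(\zeta+\omega_k)$ has positive real part on $\Pi$, and this real part is at least $1/4$ if $|\zeta|\geq\omega_k$. So the open set $D:=\Theta(\Pi)$ lies in $\Pi$, and $|\zeta|\geq\omega_k$ implies $|\Theta(\zeta)|\geq2^{k+1}$. Consequently
\begin{equation}\label{Eqn:Inverse}
|\zeta|\leq\omega(1)\,\omega(|\Theta(\zeta)|)\qquad\text{for }\zeta\in\Pi.
\end{equation}

\item For $j\leq k$, the inequality $2+\log b\leq4b^{1/4}$ for $b\geq1$ gives
\begin{align*}
2^{j+k}\int_0^\infty\min\{1,t/\omega_j\}\min\{1,t/\omega_k\}\frac{dt}{t^2}&=2^{j+k}\,\frac{2+\log(\omega_k/\omega_j)}{\omega_k}\\
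&\leq4\cdot2^{(j-k)/2}a_j^{1/4}a_k^{3/4}\leq4\cdot2^{(j-k)/2}(a_j+a_k).
\end{align*}
Summing, we find $\int_0^\infty\rho(t)^2t^{-2}\,dt<\infty$. Since $\rho$ is non-decreasing, $\rho(t)^2\leq t\int_t^\infty\rho(r)^2r^{-2}\,dr$. Thus $\rho(t)^2\leq Ct$, and $\rho(t)^2=o(t)$ as $t\to\infty$.

Let $P$ be the Poisson integral on $\Pi$ of the boundary values of $|\Theta|^2$. It is finite and attains these values continuously. Splitting the integral at $|t|=2|\zeta|$ gives
\[P(\zeta)\leq\rho(2|\zeta|)^2+\frac{8\re\zeta}{\pi}\int_0^\infty\frac{\rho(t)^2}{t^2}\,dt\leq C|\zeta|.\]
The subharmonic function $|\Theta|^2-P$ vanishes on $\partial\Pi$, and its positive part is $o(|\zeta|)$. By the Phragm\'en-Lindel\"of theorem, $|\Theta|^2\leq P$.

\item For $\theta\in[0,1]$, define $Z_\theta:=0$ off $D$ and
\[Z_\theta(\Theta(\zeta)):=\half\big(P(\zeta)-|\Theta(\zeta)|^2\big)+\theta\re\zeta,\qquad\zeta\in\Pi.\]
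Then $\half\Delta Z_\theta=-1$ in $D$. By Step 2 and \eqref{Eqn:Inverse}, $0\leq Z_\theta(x)\leq Z_1(x)\leq C\omega(|x|)$. If $\Theta(\zeta_n)$ tends to a point of $\partial D$, then $(\zeta_n)$ is bounded by \eqref{Eqn:Inverse} and all its limit points lie on $\partial\Pi$. Hence $Z_\theta$ is continuous on $\R^2$.

\item Take $f:=-\epsilon Z_1$, with $\epsilon>0$ so small that $f(x)\geq-\omega(|x|)$. For $\lambda>0$ put
\[U_\lambda:=f+(\epsilon-\lambda)^+Z_\theta.\]
In $D$ we have $\half\Delta U_\lambda=\min\{\epsilon,\lambda\}$. Also $U_\lambda\leq0$, with equality off $D$, so \eqref{Eqn:Mean} holds at every point outside $D$. Hence $U_\lambda$ is $\lambda$-superharmonic. The set $\{U_\lambda>f\}$ lies in $D$ and is empty for $\lambda\geq\epsilon$. So $(U_\lambda)$ is a dual family with $c=0$ and $s\equiv0$. By Theorem~\ref{Thm:Duality}, the functions
\[u_\theta(x,y):=f(x)+\epsilon\min\{y,Z_\theta(x)\},\qquad\theta\in[0,1],\]
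are solutions. They are distinct and satisfy $f\leq u_\theta\leq0$.

Finally, $\lambda_*\leq0$ because $f\leq0$. Suppose $U\in\Sup(\lambda,0)$ with $\lambda<0$. On the left half-plane $U\geq f=0$. By optional stopping, $U$ there dominates $|\lambda|$ times the mean exit time from that half-plane, which is infinite. This contradicts (P1), so $\lambda_*=0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Further Questions}

Theorem~\ref{Thm:Duality} holds for every continuous payoff. When \eqref{Eqn:Test} fails, however, the remainder $h$ in the proof of Theorem~\ref{Thm:Classification} need not vanish, and we do not have a parametrization of the resulting solutions. We also do not determine which admissible pairs give unrelaxed solutions, beyond Corollary~\ref{Cor:Uniqueness}(c). Lastly, our results concern Brownian motion. For other non-degenerate diffusions we expect the local arguments to persist, with a different test at infinity, but we have not proved this.

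\appendix
\section{Proofs of Lemmas \ref{Lem:Obstacle} and \ref{Lem:Inverse}}

The first proof adapts the classical theory of reduced functions. Its last step is the argument behind the Evans-Vasilesco continuity principle.

\begin{proof}[Proof of Lemma \ref{Lem:Obstacle}]
By (P4), fix a superharmonic $P$ with $-\half\Delta P=\mu$.
\begin{enumerate}
\item By (P1), the elements of $\Sup(\lambda,\mu)$ are the functions $P+\lambda q+h\geq f$ with $h$ superharmonic. For each such $h$, the value $h(x)$ is at least the mean of $f-P-\lambda q$ over $B(x,1)$. These functions are therefore locally uniformly bounded below. Let $\hat h$ be the lower semi-continuous envelope of their infimum, and put $V:=P+\lambda q+\hat h$. By (P3), $\hat h$ is superharmonic and $V\geq f$ almost everywhere. By (P1), $V\geq f$ everywhere. So $V$ is the smallest element of $\Sup(\lambda,\mu)$.

\item Let $V(x_0)>f(x_0)$. Choose $\delta>0$ and $B=B(x_0,r)$ such that $|\lambda|r^2/d<\delta$, and such that $V>f(x_0)+2\delta$ and $f<f(x_0)+\delta$ on $\overline B$. Let $I$ denote the Poisson integral on $B$. Replacing $\hat h$ by $I\hat h$ in $B$ gives a superharmonic function $\tilde h\leq\hat h$. In $B$ we have $P\geq IP$ and $|q-Iq|\leq r^2/d$, so
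\[P+\lambda q+\tilde h\geq IV-|\lambda|r^2/d>f.\]
By minimality, $\tilde h=\hat h$. Thus $\hat h$ is harmonic in $B$, that is, $\lambda-\half\Delta V=\mu$ there.

\item Let $x_0\notin\supp\mu$. If $V(x_0)>f(x_0)$, then $V$ is smooth near $x_0$ by Step 2. Otherwise $x_0$ lies in the closed set $E:=\{V=f\}$. The superharmonic function $k:=V-\lambda q$ is harmonic off $E$ near $x_0$, and its restriction to $E$ is continuous.

For $x\notin E$ near $x_0$, let $x'$ be a nearest point of $E$. Put $r:=|x-x'|\leq|x-x_0|$ and $a:=\inf_{B(x',2r)}k$. Since $B(x,r)\subset B(x',2r)$,
\[0\leq k(x)-a=\frac{1}{|B(x,r)|}\int_{B(x,r)}(k-a)\leq\frac{2^d}{|B(x',2r)|}\int_{B(x',2r)}(k-a)\leq2^d\big(k(x')-a\big).\]
As $x\to x_0$ we have $k(x')\to k(x_0)$, and $a\to k(x_0)$ by lower semi-continuity. Hence $k(x)\to k(x_0)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:Inverse}]
Work in a ball $B$ whose closure lies in the given open set. Put $\sigma':=\sigma|_{B\setminus K}$, and let $P$ be the $\Gamma$-potential of the finite measure $(\sigma')^-$. Then $k+P$ is bounded below in $B$, and
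\[-\half\Delta(k+P)=\sigma|_K+(\sigma')^+\qquad\text{in }B.\]
So $k+P$ has a superharmonic version on $B\setminus K$. By (P2) this version extends to a superharmonic function on $B$, which equals $k+P$ almost everywhere. Hence $\sigma|_K+(\sigma')^+\geq0$ in $B$. Restricting this inequality to $K$ proves the lemma.
\end{proof}

\end{document}
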